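# Short Proofs for the Embedding Dimension of Polyhedral Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro, Frongillo, and Waggoner (2020) prove two principal theorems about embedding a discrete loss into $\mathbb{R}^d$. One gives six equivalent conditions for $d=1$. The other reduces the optimality condition in any dimension to a quadratic feasibility program. We give short, self-contained proofs of both from one linear-duality lemma, without power diagrams, normal fans, or earlier structure theorems for orderable properties. We also replace the planar case analysis for abstain loss by a volume argument, which shows that its embedding dimension at cost $1/2$ is exactly $\lceil\log_2 n\rceil$. A final example separates embedding dimension from convex calibration dimension.

**Keywords:** Calibrated surrogates, embedding dimension, property elicitation

## 1. Introduction

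A learner facing a discrete loss $\ell$ usually trains on a convex surrogate $L$ over $\mathbb{R}^d$ and then rounds the result. An *embedding* is a particularly direct kind of surrogate: each discrete prediction is assigned a point of $\mathbb{R}^d$ that has the same loss values and is optimal for the same distributions. Finocchiaro, Frongillo, and Waggoner (2020), henceforth FFW, ask how small $d$ can be.

Their answer has two parts. On the real line, they show that embeddability is equivalent to five other conditions, including orderability and the existence of any convex calibrated surrogate (FFW, Theorem 12). In general dimension, they show that subgradient sets realizing a given level set exist exactly when a certain quadratic program is feasible (FFW, Theorem 18).

In this work, we reprove both theorems in full. The common tool is a certificate for the validity of one linear inequality on a level set (§ 2). For $d=1$, we use it to label the edges of the intersection graph by derivatives of the surrogate. These labels are totally ordered, which forces the graph to be a path (§ 3). For general $d$, the certificates are the normal vectors in the quadratic program, so no description of a Minkowski sum is needed (§ 4). We then use the certificates to shorten and sharpen the lower bound for abstain loss (§ 5), and close with open questions (§ 6).

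### 1.1. Related work

The closest work is FFW, whose proofs are the only earlier ones we know. Their one-dimensional proof passes through an auxiliary notion of monotone property. It invokes a structure theorem of Lambert (2018), power diagrams (Aurenhammer, 1987), and the general link construction of Finocchiaro et al. (2019). Their higher-dimensional proof uses normal fans of Minkowski sums (Weibel, 2007) and uniqueness of minimal halfspace descriptions. None of these is used here. Khurana et al. (2025) and Finocchiaro et al. (2026) build smooth one-dimensional surrogates, taking results of FFW as input.

Several ideas are borrowed. From FFW we keep the interpolated surrogate and its multipliers (§ 3.2), the use of monotonicity of one-sided derivatives (§ 3.3), and the translation of the halfspace and vertex conditions into a program (§ 4). The observation that subgradients at a minimizer produce a flat inside a level set appears in Agarwal and Agarwal (2015) and Ramaswamy and Agarwal (2016). It is isolated by Finocchiaro et al. (2021), whose treatment of ties is close to our Lemma 4. The packing argument in § 5 adapts that of Danzer and Grünbaum (1962) for antipodal sets, and the matching surrogate is due to Ramaswamy et al. (2018).

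## 2. Setting

Let $\mathcal{Y}=[n]$, let $\Delta$ be the set of distributions on $\mathcal{Y}$, and let $\Delta^\circ$ consist of those with full support. Inequalities between vectors are coordinatewise. For $g\in\mathbb{R}^{\mathcal Y}$, write
$$Z(g)=\{p\in\Delta:\langle p,g\rangle=0\}.$$
Since probabilities sum to one, every hyperplane section of $\Delta$ has this form.

A *discrete loss* is a map $\ell:\mathcal{R}\to\mathbb{R}^{\mathcal Y}_{\ge0}$ on a finite set of $k$ reports. It elicits the *property* $\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle$, with *level sets* $\gamma_r=\{p:r\in\gamma(p)\}$. A *surrogate* is a map $L:\mathbb{R}^d\to\mathbb{R}^{\mathcal Y}_{\ge0}$, and $\Gamma_u$ denotes the set of $p$ for which $u$ minimizes $\langle p,L(\cdot)\rangle$. The surrogate is *convex* if each coordinate is convex, and *polyhedral* if each is a maximum of finitely many affine functions.

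**Definition 1 (Embedding, calibration)** *A surrogate $L$* embeds *$\ell$ if some injective $\varphi:\mathcal{R}\to\mathbb{R}^d$ satisfies $L(\varphi(r))=\ell(r)$ and $\Gamma_{\varphi(r)}=\gamma_r$ for every $r$. If a polyhedral such $L$ exists, $\ell$ is* $d$-embeddable*, and the least such $d$ is its* embedding dimension. *A surrogate is* calibrated *if some link $\psi:\mathbb{R}^d\to\mathcal{R}$ satisfies*
$$\inf_{u:\,\psi(u)\notin\gamma(p)}\langle p,L(u)\rangle>\inf_u\langle p,L(u)\rangle\qquad\text{for all }p\in\Delta.$$

Like FFW, we take $\ell$ to be *non-redundant*: each report $r$ is the only optimal report at some distribution $q^r$. By continuity we may choose $q^r\in\Delta^\circ$. The loss vectors are then distinct. Moreover, no three are collinear, since the middle one could never be uniquely optimal. We assume $k\ge2$, as a constant surrogate handles a single report.

**Definition 2 ($D(\mathcal T)$)** *For a family $\mathcal{T}=(T_y)_{y\in\mathcal Y}$ of nonempty polytopes in $\mathbb{R}^d$, let $D(\mathcal{T})$ be the set of $p\in\Delta$ such that $\sum_y p_yx_y=\mathbf 0$ for some choice of $x_y\in T_y$.*

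Our tool is a consequence of Farkas' lemma, whose short proof is recalled in Appendix A.

**Lemma 3 (Certificates)** *Let $b\in\mathbb{R}^{\mathcal Y}$. Then $\langle p,b\rangle\ge0$ for all $p\in D(\mathcal{T})$ if and only if some $v\in\mathbb{R}^d$ satisfies*
$$\langle v,x\rangle\le b_y\qquad\text{for all }y\in\mathcal Y,\ x\in T_y.$$
*In particular, if $\langle p,b\rangle\ge0$ on $Z(g)$, then $b\ge\lambda g$ for some $\lambda\in\mathbb{R}$.*

**Proof** If $v$ exists and $\sum_yp_yx_y=\mathbf 0$, then $\langle p,b\rangle\ge\sum_yp_y\langle v,x_y\rangle=0$.

If no $v$ exists, the finite system obtained by letting $x$ range over the vertices of $T_y$ is infeasible. Farkas' lemma gives weights $\mu_{y,x}\ge0$, which we scale to have sum one, with $\sum\mu_{y,x}x=\mathbf 0$ and $\sum\mu_{y,x}b_y<0$. Put $p_y=\sum_x\mu_{y,x}$. Then $\sum_x\mu_{y,x}x\in p_yT_y$, so $p\in D(\mathcal{T})$, while $\langle p,b\rangle<0$.

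The last claim is the case $d=1$, $T_y=\{g_y\}$. ∎

## 3. One-dimensional embeddings

We prove the characterization as a cycle of four propositions, collected in Theorem 11. Two of them use the following description of ties.

**Lemma 4 (Ties)** *Suppose $p\in\Delta^\circ$ and $p\in Z(g)\subseteq\gamma_r$. Then $\ell(s)-\ell(r)$ is a multiple of $g$ for every $s\in\gamma(p)$. Hence $|\gamma(p)|\le2$.*

**Proof** Since $r$ is optimal throughout $Z(g)$, Lemma 3 gives $\ell(s)-\ell(r)\ge\lambda g$. Both sides are orthogonal to the strictly positive vector $p$, so they are equal. The loss vectors of the reports in $\gamma(p)$ are therefore collinear, and there are at most two. ∎

### 3.1. Paths and orderability

**Definition 5 (Orderable, intersection graph)** *The property $\gamma$ is* orderable *if the reports can be listed as $r_1,\dots,r_k$ so that each $\gamma_{r_i}\cap\gamma_{r_{i+1}}$ is the section of $\Delta$ by a hyperplane meeting $\Delta^\circ$. Its* intersection graph *joins two distinct reports when both are optimal at some point of $\Delta^\circ$.*

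FFW leave implicit that the hyperplanes meet $\Delta^\circ$. Appendix B shows that this reading is needed. Given a listing of the reports, we write
$$w_i=\ell(r_{i+1})-\ell(r_i),\qquad 1\le i<k.$$

**Proposition 6** *If the intersection graph is a path, then $\gamma$ is orderable.*

**Proof** List the reports along the path and fix $i<k$. The sets
$$A=\Delta^\circ\cap\bigcup_{j\le i}\gamma_{r_j},\qquad A'=\Delta^\circ\cap\bigcup_{j>i}\gamma_{r_j}$$
are closed in $\Delta^\circ$ and cover it. Only one edge joins the two groups of reports, so
$$A\cap A'\subseteq\gamma_{r_i}\cap\gamma_{r_{i+1}}\subseteq Z(w_i).$$
The convex set $\{p\in\Delta^\circ:\langle p,w_i\rangle>0\}$ misses $A\cap A'$ and contains $q^{r_i}\in A$. Being connected, it lies in $A$. Likewise $\{p\in\Delta^\circ:\langle p,w_i\rangle<0\}$ contains $q^{r_{i+1}}$ and lies in $A'$. Their common boundary $Z(w_i)\cap\Delta^\circ$ is thus nonempty and lies in $A\cap A'$. Taking closures gives $Z(w_i)=\gamma_{r_i}\cap\gamma_{r_{i+1}}$. ∎

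### 3.2. From orderability to a surrogate

The next definition is the test in FFW's Theorem 11.

**Definition 7 (Sign and ratio conditions)** *A listing of the reports satisfies the* sign and ratio conditions *if, for each $i\le k-2$, we have $\operatorname{sgn}w_{i,y}\le\operatorname{sgn}w_{i+1,y}$ for all $y$, and*
$$\max\Big\{\frac{w_{i,y}}{w_{i+1,y}}:w_{i,y},w_{i+1,y}>0\Big\}\le\min\Big\{\frac{w_{i,y}}{w_{i+1,y}}:w_{i,y},w_{i+1,y}<0\Big\},$$
*where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.*

These conditions say exactly that there are $\lambda_i>0$ with
$$w_i\le\lambda_iw_{i+1}\qquad(1\le i\le k-2).\tag{1}$$
Indeed, for $\lambda>0$ the scalar inequality $a\le\lambda b$ requires $\operatorname{sgn}a\le\operatorname{sgn}b$. Given this, it is automatic unless $a,b>0$, when it reads $\lambda\ge a/b$, or $a,b<0$, when it reads $\lambda\le a/b$. All these ratios are positive, so the claim follows.

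**Proposition 8** *If $\gamma$ is orderable, its listing satisfies (1).*

**Proof** By Lemma 4, the section $\gamma_{r_i}\cap\gamma_{r_{i+1}}$ equals $Z(w_i)$. Let $i\le k-2$. Since $r_{i+1}$ is optimal on $Z(w_i)$, Lemma 3 gives $w_{i+1}\ge\lambda w_i$ for some real $\lambda$. The two sides differ, because no three loss vectors are collinear. For $p\in Z(w_{i+1})\cap\Delta^\circ$ we therefore have
$$0=\langle p,w_{i+1}\rangle>\lambda\langle p,w_i\rangle.$$
As $r_{i+1}$ is optimal at $p$, we also have $\langle p,w_i\rangle\le0$. Hence $\lambda>0$, and we take $\lambda_i=1/\lambda$. ∎

**Proposition 9** *If (1) holds, some polyhedral surrogate on $\mathbb{R}$ both embeds $\ell$ and is calibrated.*

**Proof** Put $c_1=1$ and $c_{i+1}=\lambda_ic_i$, and let $K=\max_{i,y}|w_{i,y}|$. Set $\varphi(r_i)=\sum_{j<i}1/c_j$. Let $L$ interpolate linearly between the values $L(\varphi(r_i))=\ell(r_i)$, with slope $-K\mathbb 1$ on the left ray and $c_{k-1}K\mathbb 1$ on the right ray. Its successive slopes are
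$$-K\mathbb 1\le c_1w_1\le\dots\le c_{k-1}w_{k-1}\le c_{k-1}K\mathbb 1,$$
so $L$ is polyhedral.

Let $\psi(u)$ be a report whose embedded point is nearest to $u$. Then $L(u)$ dominates a convex combination of loss vectors that puts weight at least $1/2$ on $\ell(\psi(u))$. In particular $L\ge0$. Writing $m(p)=\min_r\langle p,\ell(r)\rangle$, we also obtain
$$\langle p,L(u)\rangle-m(p)\ \ge\ \tfrac12\big(\langle p,\ell(\psi(u))\rangle-m(p)\big)\ \ge\ 0.\tag{2}$$
Thus the minimum of $\langle p,L(\cdot)\rangle$ is $m(p)$, and $\varphi(r)$ attains it exactly when $r\in\gamma(p)$. So $L$ embeds $\ell$. Since $\mathcal R$ is finite, (2) also gives calibration. ∎

### 3.3. From convex surrogates to paths

**Proposition 10** *If a convex surrogate $L$ on $\mathbb{R}$ embeds $\ell$ or is calibrated for $\ell$, then the intersection graph is a path.*

**Proof** *Minimizers.* We first show that
$$\text{for each }p\in\Delta^\circ\text{ there are }u,r\text{ with }p\in\Gamma_u\subseteq\gamma_r.\tag{3}$$
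For an embedding, take $r\in\gamma(p)$ and $u=\varphi(r)$. For a calibrated surrogate, $\Gamma_u\subseteq\gamma_{\psi(u)}$ always holds, so we only need $\langle p,L(\cdot)\rangle$ to attain its infimum.

If it does not, this convex function is monotone, say nonincreasing. Since $p$ has full support and $L\ge0$, each coordinate of $L$ is bounded above on $[0,\infty)$, and is therefore nonincreasing by convexity. Every expected loss then tends to its infimum as $u\to\infty$. Calibration at $q^r$ forces $\psi(u)=r$ for all large $u$, which cannot hold for two different reports. This proves (3).

*Labels.* The vectors of one-sided derivatives satisfy $L'_-(u)\le L'_+(u)\le L'_-(u')$ for $u<u'$. Hence
$$G=\{(1-\theta)L'_-(u)+\theta L'_+(u):u\in\mathbb{R},\ \theta\in[0,1]\}$$
is totally ordered coordinatewise.

For each edge $\{r,s\}$, fix a *witness* $p\in\Delta^\circ\cap\gamma_r\cap\gamma_s$, and take $u$ from (3). The set $\Gamma_u$ is defined by the inequalities $\langle\cdot,L'_-(u)\rangle\le0\le\langle\cdot,L'_+(u)\rangle$. So some $g\in G$ on the segment between these two derivatives satisfies $p\in Z(g)\subseteq\Gamma_u$. By (3) and Lemma 4, $\gamma(p)=\{r,s\}$ and $\ell(s)-\ell(r)$ is a nonzero multiple of $g$. Label the edge by $g$. Direct it $r\to s$ if the multiple is positive, and $s\to r$ otherwise.

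*Degrees.* Consider two distinct edges at $r$, with labels $g\le g'$ and witnesses $p,p'$. At each witness, only the endpoints of its own edge are optimal. If both edges leave $r$, then
$$0<\langle p',g\rangle\le\langle p',g'\rangle=0.$$
If both enter $r$, then
$$0=\langle p,g\rangle\le\langle p,g'\rangle<0.$$
Neither is possible, so all indegrees and outdegrees are at most one.

*Cycles and connectivity.* Any cycle must now be directed. If $g$ labels the edge entering $r$ and $g'$ the edge leaving it, then $\langle q^r,g\rangle<0<\langle q^r,g'\rangle$. Labels thus strictly increase in $G$ along directed paths, so there is no cycle. Finally, the graph is connected, since otherwise the level sets would split $\Delta^\circ$ into two disjoint, nonempty, relatively closed sets. It is therefore a path. ∎

**Theorem 11 (FFW, Theorem 12)** *For a non-redundant discrete loss $\ell$ eliciting $\gamma$, these statements are equivalent:*

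*(a) $\gamma$ is orderable;*

*(b) the intersection graph is a path;*

*(c) some listing satisfies the sign and ratio conditions;*

*(d) $\ell$ is 1-embeddable;*

*(e) $\ell$ has a polyhedral calibrated surrogate on $\mathbb{R}$;*

*(f) $\ell$ has a convex calibrated surrogate on $\mathbb{R}$.*

**Proof** Propositions 6 and 8 give (b) ⇒ (a) ⇒ (c). Proposition 9 shows that (c) implies (d) and (e), and (e) trivially implies (f). By Proposition 10, each of (d) and (f) implies (b). ∎

In (f), the surrogate need not attain its minimum at every distribution, so losses such as the logistic loss are covered. FFW's argument for this direction starts from a surrogate whose minima are all attained.

## 4. Higher dimensions

We now turn to the second theorem. Fix $d\ge1$ and a polytope
$$C=\{p\in\Delta:Bp\ge\mathbf 0\}=\operatorname{conv}\{p^1,\dots,p^l\},\qquad B\in\mathbb{R}^{m\times n}.$$
The matrix $B$ may have redundant rows, and $C$ may have any dimension.

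**Definition 12 (Quadratic feasibility program)** *The program for $C$ in dimension $d$ asks for $V\in\mathbb{R}^{m\times d}$ and $X^1,\dots,X^l\in\mathbb{R}^{d\times n}$ with*
$$VX^j\le B\ \text{ entrywise},\qquad X^jp^j=\mathbf 0\qquad(j\in[l]).$$

**Theorem 13 (FFW, Theorems 16 and 18)** *A family $\mathcal{T}$ in $\mathbb{R}^d$ has $D(\mathcal{T})=C$ if and only if it satisfies both of the following.*

1. *(Halfspace condition) Some $v_1,\dots,v_m\in\mathbb{R}^d$ have $\langle v_i,x\rangle\le B_{iy}$ for all $i$, $y$, and $x\in T_y$.*
2. *(Vertex condition) Each $p^j$ lies in $D(\mathcal{T})$.*

*Such a family exists if and only if the program is feasible.*

**Proof** By Lemma 3, applied to each row of $B$, the halfspace condition is equivalent to $D(\mathcal{T})\subseteq C$. The set $D(\mathcal{T})$ is convex, because $aT_y+bT_y=(a+b)T_y$ for $a,b\ge0$. So the vertex condition is equivalent to $C\subseteq D(\mathcal{T})$. This proves the first claim.

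Given a family satisfying both conditions, let $V$ have rows $v_i$, and let the columns of $X^j$ be points $x^j_y\in T_y$ witnessing $p^j\in D(\mathcal{T})$. These solve the program. Conversely, given a solution, let $T_y$ be the convex hull of the $y$th columns of $X^1,\dots,X^l$. The two constraints give the two conditions. (If $C$ is empty, the program has no constraints, and we take every $T_y$ to be the same nonzero point.) ∎

For a polyhedral $L$, the subdifferentials $T_y=\partial L(u)_y$ are nonempty polytopes. The sum rule (Rockafellar, 1997, Theorem 23.8) gives $\partial\langle p,L(u)\rangle=\sum_yp_yT_y$, and hence $\Gamma_u=D(\mathcal{T})$. Substituting this identity into Definition 1 is FFW's optimality and monotonicity characterization (their Theorem 15). Taking $u=\varphi(r)$ gives their lower-bound technique.

**Corollary 14 (FFW, Corollary 19)** *If $\ell$ is $d$-embeddable, the program for each level set $\gamma_r$ is feasible in dimension $d$.*

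## 5. Example: Abstain loss

Let $n\ge3$ and $0<\alpha\le1/2$. The abstain loss has reports $\mathcal{Y}\cup\{\perp\}$, with $\ell_\alpha(i)_y=\mathbf 1\{i\ne y\}$ and $\ell_\alpha(\perp)_y=\alpha$. Its level sets are
$$\gamma_i=\{p:p_i\ge1-\alpha\},\qquad\gamma_\perp=\{p:p_i\le1-\alpha\text{ for all }i\}.$$

### 5.1. A lower bound in every dimension

FFW's Proposition 21 shows that the program for $\gamma_\perp$ is infeasible when $\alpha=1/2$, $n=5$, and $d=2$. It is a special case of the following bound.

**Proposition 15** *If the program for $\gamma_\perp$ is feasible in dimension $d$, then $n\le\alpha^{-d}$.*

**Proof** Theorem 13 provides $\mathcal{T}$ with $D(\mathcal{T})=\gamma_\perp$. By Lemma 3, there are $v_1,\dots,v_n\in\mathbb{R}^d$ with
$$\langle v_i,x\rangle\le1-\alpha-\mathbf 1\{i=y\}\qquad(x\in T_y).$$
Let $P=\operatorname{conv}\{v_1,\dots,v_n\}$ and $P_i=(1-\alpha)v_i+\alpha P\subseteq P$. For $z\in P_i$ and $x\in T_i$,
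$$\langle z,x\rangle\le(1-\alpha)(-\alpha)+\alpha(1-\alpha)=0.$$
For $i\ne j$, the uniform distribution on $\{i,j\}$ lies in $\gamma_\perp$, so some $x\in T_i$ has $-x\in T_j$. The functional $\langle\cdot,x\rangle$ is then nonpositive on $P_i$ and nonnegative on $P_j$. It is nonconstant on $P$, since $\langle v_i,x\rangle\le-\alpha$ and $\langle v_j,x\rangle\ge\alpha$. Thus $P_i\cap P_j$ has volume zero in the affine hull of $P$. Comparing volumes there gives $n\alpha^{\dim P}\le1$, and $\dim P\le d$. ∎

**Corollary 16** *The embedding dimension of $\ell_\alpha$ is at least $\log n/\log(1/\alpha)$. For $\alpha=1/2$ it equals $\lceil\log_2n\rceil$.*

**Proof** The lower bound follows from Corollary 14 and Proposition 15. For the upper bound we use the surrogate of Ramaswamy et al. (2018). With $d=\lceil\log_2n\rceil$, choose distinct $\varphi(y)\in\{-1,1\}^d$, put $\varphi(\perp)=\mathbf 0$, and set
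$$L(u)_y=\tfrac12\max\{0,\ 1-\varphi(y)_1u_1,\ \dots,\ 1-\varphi(y)_du_d\}.$$
Then $L\circ\varphi=\ell_{1/2}$, and $L(u)_y+L(u)_{y'}\ge1$ whenever $y\ne y'$. If some coordinate $\beta=L(u)_y$ is at most $1/2$, it follows that $L(u)\ge(1-2\beta)\ell_{1/2}(y)+2\beta\,\ell_{1/2}(\perp)$. Otherwise $L(u)\ge\ell_{1/2}(\perp)$. The minimum expected losses therefore agree, so $L$ embeds $\ell_{1/2}$. ∎

### 5.2. A calibrated surrogate with $d=2$

The equivalence of embeddability and calibration in Theorem 11 does not extend to the plane.

**Proposition 17** *For $\alpha<1/2$ and every $n\ge 3$, the loss $\ell_\alpha$ has a polyhedral calibrated surrogate on $\mathbb{R}^2$.*

**Proof** Choose $\varepsilon>0$ with $1+2\varepsilon n\le(1-\alpha)/\alpha$, and let $f(z)=|z|+\varepsilon z^2$. Then $|f'(i-y)|\le(1-\alpha)/\alpha$ for distinct $i,y\in[n]$. Define
$$L(s,t)_y=\max\Big\{|s-y|+\alpha|t|,\ \max_{i\in[n]\setminus\{y\}}\big[f(i-y)+f'(i-y)(s-i)-(1-\alpha)t\big]\Big\}.$$
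The function $f$ is strictly convex and exceeds $|z|$ for $z\ne0$. Hence at $a_i=(i,0)$ the strictly largest term is the first one if $y=i$, and the $i$th bracket if $y\ne i$. On an open neighborhood of $a_i$ we therefore have
$$\langle p,L(i+\sigma,t)-L(a_i)\rangle=p_i(|\sigma|+\alpha|t|)+\sigma\sum_{y\ne i}p_yf'(i-y)-(1-\alpha)(1-p_i)t.\tag{4}$$
Choose disjoint closed discs $N_i$ centered at $a_i$ inside these neighborhoods. Link $N_i$ to $i$, and all remaining points to $\perp$. Fix $p$ and put
$$\delta_i=p_i-(1-\alpha)=\alpha p_i-(1-\alpha)(1-p_i).$$

If $i\notin\gamma(p)$, then $\delta_i<0$, so (4) is strictly decreasing in $t$. No point of $N_i$ is then a minimizer, and compactness gives a positive gap on $N_i$.

If $\perp\notin\gamma(p)$, then some $\delta_i>0$, and (4) is at least $\delta_i(|\sigma|/\alpha+|t|)$. This gives a positive gap over the value at $a_i$ on the boundary of $N_i$. By convexity, the gap persists outside $N_i$, and in particular at every point linked to $\perp$.

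There are finitely many reports, so $L$ is calibrated. ∎

## 6. Discussion

Both characterizations become shorter when level sets are examined one inequality at a time. Lemma 3 supplies the multipliers on the line and the normal vectors in higher dimensions. The remaining ingredient for $d=1$ is that the derivative vectors of a convex surrogate form a chain.

FFW's Conjecture 23 proposes that embedding dimension equals *convex calibration dimension*, the least dimension of a convex calibrated surrogate. The results of § 5 disprove this equality. For fixed $\alpha<1/2$, the embedding dimension of $\ell_\alpha$ grows at least logarithmically in $n$. Its convex calibration dimension is exactly $2$: Proposition 17 gives the upper bound, and Theorem 11 gives the lower bound because $\perp$ has $n\ge3$ neighbors in the intersection graph.

**Future Work.** The conjecture is also phrased as asserting that polyhedral calibrated surrogates need no more dimensions than convex ones. Our example is polyhedral, so it does not settle that version. We also leave open the exact embedding dimension of $\ell_\alpha$ for $\alpha<1/2$.

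## References

A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. In *Conference on Learning Theory*, 2015.

F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16(1):78–96, 1987.

L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdös und von V. L. Klee. *Mathematische Zeitschrift*, 79:95–99, 1962.

J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for consistent polyhedral surrogates. In *Advances in Neural Information Processing Systems*, 2019.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Embedding dimension of polyhedral losses. In *Conference on Learning Theory*, PMLR 125:1558–1585, 2020.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

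J. Finocchiaro, V. Ganson, and D. Khurana. Smoothed elicitation complexity for approximate Γ-calibration of discrete classification tasks. arXiv:2605.23017, 2026.

D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

N. S. Lambert. Elicitation and evaluation of statistical forecasts. Manuscript, 2018.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17(1):397–441, 2016.

H. G. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 12(1):530–554, 2018.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1997.

C. Weibel. *Minkowski Sums of Polytopes*. EPFL, 2007.

## Appendix A. Farkas' lemma

We recall the classical proof by Fourier–Motzkin elimination.

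**Lemma 18 (Farkas)** *If a finite system $\langle a_j,v\rangle\le\beta_j$ has no solution $v\in\mathbb{R}^d$, then some weights $\mu_j\ge0$ satisfy $\sum_j\mu_ja_j=\mathbf 0$ and $\sum_j\mu_j\beta_j<0$.*

**Proof** Induct on $d$. For $d=0$, some $\beta_j$ is negative. For $d>0$, scale the inequalities positively so that the coefficient of $v_d$ in each is $0$, $1$, or $-1$. Form a system in $d-1$ variables from those with coefficient $0$, together with all sums of one with coefficient $1$ and one with coefficient $-1$. A solution would place every lower bound on $v_d$ at or below every upper bound, and so would extend to a solution of the original system. The new system is therefore infeasible. Its inequalities are nonnegative combinations of the original ones, so the induction hypothesis supplies the weights. ∎

## Appendix B. Two conventions

Definitions 5 and 7 make explicit two conventions that FFW's proofs use. The equivalence fails without either one.

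First, the hyperplanes in Definition 5 must meet $\Delta^\circ$. Otherwise $\ell_{1/4}$ with $n=3$ would be orderable under the listing $1,2,\perp,3$, since $\gamma_1\cap\gamma_2$ is empty, although its intersection graph is a star with three leaves. Adding an outcome on which every loss vanishes gives a similar example in which this intersection is a nonempty boundary section.

Second, the sign sequences that FFW call monotone must be nondecreasing. If each coordinate could be monotone in its own direction, 0-1 loss on three labels would pass the test, with $w_1=(1,-1,0)$ and $w_2=(0,1,-1)$. Its intersection graph is a triangle.
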